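# Reward-Inaction Automata on the Edges of a Stochastic Graph

Claude

*Autonomous unpublished manuscript*

### A Polynomial–Exponential Dichotomy for Problem Classes Closed under Gluing

**Abstract.** A network of learning automata can search a stochastic graph for the sub-graph of least expected weight by sampling one sub-graph per run and receiving one bit. This paper studies when such a search is fast, for a variant of extended distributed learning automata (eDLA). Each of the $m$ edges carries a linear reward-inaction automaton with a constant learning rate. A fire function correlates their choices so that the sample is feasible, and the bit compares its bounded total weight with a randomized threshold. If the feasible sub-graphs form a delta-matroid, as spanning trees do, the maximum-entropy fire function finds a unique optimum of gap $\Delta$ in a number of runs polynomial in $m$ and quadratic in $1/\Delta$. For shortest paths, perfect matchings and arborescences, there are multigraphs that require $e^{\Omega(m)}$ runs. This holds for every starting point, every constant learning rate, and every fire function that chooses between parallel edges independently and in proportion to their probabilities. For such fire functions, a class of problems closed under gluing and three elementary operations is learnable in polynomially many runs if and only if it consists of delta-matroids.

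## 1 Introduction

The linear reward-inaction scheme $L_{R-I}$ is among the oldest models of learning from success and failure [4, 5]. Networks of $L_{R-I}$ automata have been applied to the stochastic shortest path problem (SSPP) [2] and the stochastic minimum spanning tree problem (SMSTP) [3]. Mollakhalili Meybodi and Meybodi [1] introduced eDLA as one framework for all such problems. Their idea was to separate the automata, which learn, from a *fire function*, which organizes their actions into a feasible sub-graph.

Their work raises the question of which problems this division of labor can solve with few samples. An asymptotic convergence theorem cannot answer it, because the learning rate it requires may be exponentially small.

Finite-time results are known for neighboring algorithms. Ant systems have been analyzed on noise-free spanning trees [6], on noisy linear functions without constraints [7], and on stochastic shortest paths, with both upper and lower bounds for particular designs [8, 9]. Independent learners with a common reward can be trapped [10]. Bandit methods that estimate the weights need only polynomially many samples [11], and suitably regularized policy gradient has a benign landscape for many problems [12]. We know of no earlier result that identifies the constraints under which plain reward-inaction learning is efficient.

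In this paper such a classification is proved. It concerns the variant of eDLA defined in Section 3, in which automata sit on edges and the threshold is randomized. For the fire functions and closed classes defined there, the boundary between polynomial and exponential learning is the delta-matroid property. This property also characterizes the symmetric greedy algorithm [19], so the result is an analogue for learning automata of the Rado–Edmonds theorem [18]. In particular, SMSTP and SSPP lie on opposite sides of the boundary.

Several ingredients come from elsewhere. The update is that of the hyper-cube framework for ant colonies [13] and of the smoothed cross-entropy method in expectation parameters [14]. Its noise-free limit is a Fisher–Rao flow along a curve of Gibbs laws (compare [14, 15]). Maximum-entropy sampling with given marginals is used in [16], and its stability in total variation is proved in [17]. We need a different, pointwise kind of stability (Lemma 4). The exponential test functions in the lower bound follow Norman [5].

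Section 2 gives the background and Section 3 defines the network. Section 4 contains the three theorems and their proofs. Section 5 applies them to graph problems, and Section 6 concludes.

## 2 Stochastic Graphs, Delta-Matroids and Gibbs Laws

### 2.1 Stochastic graph

A *problem* is a family $\mathcal F$ of feasible subsets of a set $E$ of $m$ edges. Sets are identified with their indicator vectors, and $|S-T|$ is the Hamming distance.

The weight vectors $W_0,W_1,\dots\in\mathbb R^E$ are independent and identically distributed with unknown mean $w$. Different edges may be dependent. We normalize so that $|W_k\cdot S|\le1$ for all $S\in\mathcal F$. We assume that $|\mathcal F|\ge2$ and that $w\cdot S$ has a unique minimizer $S^*$. The *gap* is $\min_{S\ne S^*}w\cdot(S-S^*)$.

### 2.2 Delta-matroids

A nonempty family $\mathcal F$ is a *delta-matroid* if, for all $S,T\in\mathcal F$ and $e\in S\triangle T$, there is $f\in S\triangle T$ (possibly $f=e$) with $S\triangle\{e,f\}\in\mathcal F$. The delta-matroids whose members all have the same size are the families of bases of matroids.

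Let $P$ be the convex hull of $\mathcal F$. If $S$ and $U$ are adjacent vertices of $P$, we call $U-S$ a *move at $S$*. Three known facts are used.

- **(P1)** For $S,T\in\mathcal F$, the vector $T-S$ is a nonnegative combination of moves at $S$.
- **(P2)** In a delta-matroid every move has at most two nonzero entries [21].
- **(P3)** If $S$ maximizes $\alpha$ and $T$ maximizes $\beta$ over $P$, there is a path from $S$ to $T$ all of whose moves $d$ satisfy $(\beta-\alpha)\cdot d\ge0$.

Fact (P3) is the parametric simplex method [22]. For generic $\alpha,\beta$, follow the maximizer along the segment from $\alpha$ to $\beta$. The general case follows by perturbation, since there are finitely many simple paths.

### 2.3 Gibbs laws

A *Gibbs law* on $\mathcal F$ has the form $\nu(S)\propto e^{\theta\cdot S}$. Each $x$ in the relative interior of $P$ is the mean of exactly one Gibbs law $\mu[x]$, which maximizes entropy among laws with mean $x$. The logarithm of the ratio of two Gibbs laws is affine in $S$. We write $D$ for relative entropy, and all logarithms are natural.

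## 3 eDLA with Automata on the Edges

### 3.1 The algorithm

Edge $e$ carries an automaton with the actions "in" and "out", and $x_e$ is the probability of "in". The *starting point* $x_0$ lies in the relative interior of $P$, and the learning rate $a\in(0,1)$ is constant.

> **Algorithm 1.** For $k=0,1,2,\dots$:
> 1. Compute a threshold $\Theta_k\in[-1,1]$ from the earlier runs, by any rule.
> 2. The fire function draws $S_k\in\mathcal F$ from a law with mean $x_k$.
> 3. Draw fresh weights $W_k$ and an independent $Z_k$ uniform on $[-4,4]$. Put $R_k=1$ if $W_k\cdot S_k\le\Theta_k+Z_k$, and $R_k=0$ otherwise.
> 4. Every automaton applies $L_{R-I}$, so that $x_{k+1}=x_k+aR_k(S_k-x_k)$.

Each automaton uses only its own action and the bit $R_k$. The vector $x_k$ stays in the relative interior of $P$.

The running average of [1] is an admissible $\Theta_k$. Adding $Z_k$ is the standard way to make a one-bit response depend on means. Without it, an edge of weight 1 or 21 with probabilities $(\frac34,\frac14)$ beats an edge of weight 1 or 9 with probabilities $(\frac12,\frac12)$ at every threshold in $(1,9)$, although its mean is larger.

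Let $\mathbb E_k$ denote expectation given everything before step 2 of run $k$. A sample $S$ is rewarded with probability
$$\tfrac12+\tfrac18(\Theta_k-w\cdot S)\in[\tfrac14,\tfrac34].\tag{1}$$
Hence, for every affine function $f$,
$$\mathbb E_kf(x_{k+1})-f(x_k)=-\tfrac a8\operatorname{Cov}_k\big(f(S_k),\,w\cdot S_k\big).\tag{2}$$

### 3.2 Fire functions

The *entropy fire function* draws $S_k$ from $\mu[x_k]$. It has no memory and sees neither weights nor rewards.

Two edges are *parallel* if no feasible set contains both and interchanging them preserves $\mathcal F$. Given disjoint parallel pairs, the *outline* of $S$ records which pairs $S$ meets and which other edges it contains.

A fire function is *proportional* if the following holds for every collection of disjoint parallel pairs. Given the past and the outline of the sample, the choices inside the pairs it meets are independent, and $e$ is chosen from $\{e,e'\}$ with probability $x_e/(x_e+x_{e'})$. The outline itself may be chosen with unlimited memory and computation.

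The entropy fire function is proportional, because Gibbs weights factor over the pairs.

### 3.3 Closed classes

We use four operations on problems.

- *Fixing* $e$: keep the sets containing $e$, or those omitting it, and remove $e$.
- *Doubling* $e$: replace it by a parallel pair.
- *Complementing* $e$: replace each $S$ by $S\triangle\{e\}$.
- *Gluing* $\mathcal F_1,\mathcal F_2$ whose edge sets share only $e$: take all $(S_1\cup S_2)\setminus\{e\}$ with $S_i\in\mathcal F_i$ and $e$ in exactly one of $S_1,S_2$.

For spanning trees, fixing is contraction or deletion, and gluing is the 2-sum of graphs. A class is *closed* if it is closed under renaming edges and under these operations, whenever the result is nonempty. The class of all delta-matroids is closed (see [20]).

A class is *polynomially learnable* if there is a polynomial $q$ with the following property. For each of its problems and each $\Delta\in(0,1]$, one can choose a proportional fire function, a threshold rule, $x_0$, $a$ and $k\le q(m/\Delta)$ so that $\Pr(S_k=S^*)\ge\frac34$ for all weight laws of gap at least $\Delta$.

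## 4 Finite-Time Behavior of the Algorithm

### 4.1 Polynomial learning of delta-matroids

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal F$ be a delta-matroid, let the gap be at least $\Delta$, and let $\varepsilon\in(0,1)$. Run Algorithm 1 with the entropy fire function and any threshold rule, starting from the mean of the uniform law on $\mathcal F$. If $a\le c_0\varepsilon\Delta/m^{20}$, then:*

1. *with probability at least $1-\varepsilon$, $x_k\to S^*$ and $S_k=S^*$ for all large $k$;*
2. *$\Pr(S_k=S^*)\ge1-\varepsilon$ for every $k\ge16\log(40m/\varepsilon)/(a\Delta)$.*

**Proof.** There are four stages. First we show that, for any family, the sampling law follows a curve of Gibbs laws in relative entropy. Second, for delta-matroids we turn closeness in relative entropy into closeness of individual probabilities, even exponentially small ones. Third, we restart the comparison $O(m)$ times to bring $x_k$ near $S^*$. Last, we show that it stays there.

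Put
$$\mu_k=\mu[x_k],\qquad u(S)=\tfrac18\,w\cdot(S-S^*)\in[0,\tfrac14],\qquad\delta=\Delta/8,\qquad L=\log(5m).$$
We may assume $a\le\frac14$.

**Stage 1: following the Gibbs curve.**

**Lemma 1.** *For any family $\mathcal F$, let $\mu=\mu[x]$ and $\mu^S=\mu[(1-a)x+aS]$. Then*
$$\sum_S\mu(S)\,D(\mu^S\|\mu)\le22a^2m^2 .$$

*Proof.* If a law $\lambda$ has the same mean as $\mu^S$, then $D(\lambda\|\mu)=D(\lambda\|\mu^S)+D(\mu^S\|\mu)$, since $\log(\mu^S/\mu)$ is affine. It therefore suffices to construct such laws close to $\mu$.

Let $n=\lfloor1/(2a)\rfloor$ and draw $X_0,\dots,X_n$ independently from $\mu$. Let $H$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the space of vectors $(f(X_0),\dots,f(X_n))$ with $f$ affine. Its rank is at most $m+1$, and
$$f(X_0)=\sum_jH_{0j}f(X_j),\qquad\sum_jH_{0j}^2=H_{00}\le1 .$$
In particular, $|H_{0j}|\le\frac12$ for $j\ne0$. Define
$$h(S)=\mathbb E[H_{00}\mid X_0=S],\qquad g_S(T)=n\,\mathbb E[H_{01}\mid X_0=S,\ X_1=T].$$
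Then $|g_S|\le1/(4a)$. By exchangeability and Jensen's inequality,
$$\mathbb Eh(X_0)\le\frac{m+1}{n+1}\le2a(m+1),\qquad\mathbb Eg_{X_0}(X_1)^2\le n\,\mathbb EH_{00}\le m+1 .$$

Put
$$\lambda_S(T)=\mu(T)\big(1+a(g_S(T)-1)\big)+a\,h(S)\mathbf 1_{T=S}.$$
This is nonnegative because $a|g_S-1|\le\frac12$. The identity for $f(X_0)$ shows that it has mass 1 and mean $(1-a)x+aS$.

The convex function $\varphi(t)=(1+t)\log(1+t)-t$ satisfies $\varphi(t)\le t\log(1+t)\le t^2$ for $t>-1$. Apply $\varphi(s+t)\le\frac12\varphi(2s)+\frac12\varphi(2t)$ to the two parts of $\lambda_S/\mu-1$. This gives
$$D(\lambda_S\|\mu)\le2a^2\sum_T\mu(T)(g_S(T)-1)^2+a\,h(S)\log\Big(1+\frac{2a}{\mu(S)}\Big).$$

Average over $S\sim\mu$. The first term gives at most $4a^2(m+2)$. In the second term, the logarithm is at most $m+1$ when $\mu(S)\ge a2^{-m}$, so these sets give at most $2a^2(m+1)^2$. Since $t\log(1+2a/t)$ increases with $t$, the other sets together give at most $a^2(m+1)$. The total is at most $22a^2m^2$. ∎

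**Lemma 2.** *For any family, let $\nu$ be a Gibbs law determined before run $k$, and let $\nu'\propto\nu e^{-au}$. If $K=D(\mu_k\|\nu)\le1$, then*
$$\mathbb E_kD(\mu_{k+1}\|\nu')\le\Big(\frac{\nu'(S^*)}{\nu(S^*)}\Big)^4K+23a^2m^2 .$$

*Proof.* Write $\mu=\mu_k$, $\psi=\log(\mu/\nu)$ and $\zeta=\mathbb E_\nu e^{-au}=\nu(S^*)/\nu'(S^*)$. Since $\psi$ and $u$ are affine,
$$D(\mu_{k+1}\|\nu')=D(\mu_{k+1}\|\mu)+\psi(x_{k+1})+a\,u(x_{k+1})+\log\zeta .$$
Use Lemma 1, equation (2), and $\log\zeta\le-a\mathbb E_\nu u+a^2$. The expectation is then at most $K+aM+23a^2m^2$, where
$$M=-\operatorname{Cov}_\mu(\psi,u)+\mathbb E_\mu u-\mathbb E_\nu u=K\,\mathbb E_\mu u-\sum_Su(S)\phi(S),\qquad\phi=\mu\psi-\mu+\nu .$$

The inequalities $t\log t-t+1\ge0$ and $t\log t-2t+3\ge0$ give $\phi\ge0$ and $\mu\le2\nu+\phi$. Hence
$$M\le2K\,\mathbb E_\nu u+(K-1)\sum_S u(S)\phi(S)\le2K\,\mathbb E_\nu u .$$
Finally, $-\log\zeta\ge1-\zeta\ge\frac a2\mathbb E_\nu u$, so $1+2a\mathbb E_\nu u\le\zeta^{-4}$. ∎

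**Stage 2: pointwise stability.** Fix a Gibbs law $\nu\propto e^{\theta\cdot S}$. Call $T\in\mathcal F$ *prominent* if
$$\nu(U)\le(5m)^{|U-T|}\,\nu(T)\quad\text{for all }U\in\mathcal F .$$
Call a move $d$ at $S$ *cheap* if $\nu(S+d)\ge(5m)^{-7}\nu(S)$. The next lemma says that cheap moves at one prominent set control all other prominent sets, however distant.

**Lemma 3.** *Let $\mathcal F$ be a delta-matroid, let $S,T$ be prominent, and let $\xi\in\mathbb R^E$, $t\ge0$. If $|\xi\cdot d|\le t$ for every cheap move $d$ at $S$, then $|\xi\cdot(T-S)|\le2m^2t$.*

*Proof.* We first show that if $\chi\in\{0,\pm1\}^E$ is orthogonal to all cheap moves at $S$, then $\chi\cdot T=\chi\cdot S$. Put
$$\alpha=\theta+L(2S-\mathbf 1)+\tfrac92L\chi,\qquad\beta=\theta+L(2T-\mathbf 1).$$
By prominence, $T$ maximizes $\beta$, and $\alpha\cdot d\le0$ for each cheap move at $S$. For any other move at $S$, (P2) gives
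$$\alpha\cdot d<-7L-L|d|+\tfrac92L|d|\le0 .$$
So $S$ maximizes $\alpha$, by (P1). Every move $d$ on the path given by (P3) satisfies
$$0\le(\beta-\alpha)\cdot d\le4L-\tfrac92L\,\chi\cdot d .$$
As $\chi\cdot d$ is an integer, it is at most 0. Thus $\chi\cdot T\le\chi\cdot S$. The same argument for $-\chi$ gives equality.

Now join $i,j\in E$ when some cheap move at $S$ has support $\{i,j\}$. Consider a connected component $Q$ of size $q$. Choose a root $o$, a spanning tree, and one cheap move for each link of the tree. There is a vector $\chi$ orthogonal to these moves, with $\chi_o=1$ and entries $\pm1$ on $Q$ and 0 elsewhere. Following the tree gives
$$|\xi_i-\chi_i\xi_o|\le(q-1)t\qquad(i\in Q).$$

If $\chi$ is orthogonal to all cheap moves, then $\chi\cdot(T-S)=0$. In that case $Q$ contributes at most $q^2t$ to $|\xi\cdot(T-S)|$. Otherwise some cheap move supported in $Q$ has $|\chi\cdot d|=|d|$. This forces $|\xi_o|\le qt$, and $Q$ contributes at most $2q^2t$. Summing over the components proves the lemma. ∎

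Put $\kappa=(5m)^{-17}$ and $\eta=1/(25m)$, and define
$$G(\nu)=\max_{T\ne S^*}\frac{\log\big(\nu(T)/\nu(S^*)\big)}{|T-S^*|}.$$

**Lemma 4.** *Let $\mu,\nu$ be Gibbs laws on a delta-matroid with $D(\mu\|\nu)\le\kappa$.*

*(a) If $T$ is prominent for $\mu$ or for $\nu$, then $|\log(\mu(T)/\nu(T))|\le\eta$.*

*(b) If $G(\nu)\le\frac12$, then $\mu(S^*)\ge e^{-\eta}\nu(S^*)$ and $G(\mu)\le\max\{G(\nu)+2\eta,\,-L\}$.*

*Proof.* (a) Let $\psi=\log(\mu/\nu)$, $\sigma=(5m)^{-3}$ and $\mathcal Z=\{S:|\psi(S)|>\sigma\}$. On $\mathcal Z$ we have $(\sqrt\mu-\sqrt\nu)^2\ge\max(\mu,\nu)\,\sigma^2/16$. Since $\sum(\sqrt\mu-\sqrt\nu)^2\le D(\mu\|\nu)$, both laws give $\mathcal Z$ mass at most $(5m)^{-9}$. This conclusion is symmetric, so assume that $T$ is prominent for $\nu$.

Draw $S$ from $\nu$. For fixed $X\subseteq E$, the probability that $S\triangle X$ is feasible and $\nu(S\triangle X)>(5m)^{|X|}\nu(S)$ is at most $(5m)^{-|X|}$. Summing over $X\neq\emptyset$ shows that $S$ fails to be prominent with probability at most $e^{1/5}-1<\frac14$.

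Similarly, there are at most $m^2$ possible supports of a move. So the probability that $S$, or the end of a cheap move at $S$, lies in $\mathcal Z$ is at most
$$(1+m^2)(5m)^7\nu(\mathcal Z)<\tfrac14 .$$
Choose $S$ avoiding both events. Lemma 3, applied to the linear part of $\psi$ with $t=2\sigma$, gives $|\psi(T)|\le\sigma+4m^2\sigma\le\eta$.

(b) The set $S^*$ is prominent for $\nu$, which gives the first assertion. Let $g=\max\{G(\nu)+2\eta,-L\}$, and let $T$ maximize $\mu(T)e^{-g|T-S^*|}$. Since $|g|\le L$, the triangle inequality shows that $T$ is prominent for $\mu$. If $T\ne S^*$, part (a) gives
$$\log\frac{\mu(T)}{\mu(S^*)}\le2\eta+G(\nu)|T-S^*|\le g|T-S^*| .$$
So $S^*$ is a maximizer in every case, which means $G(\mu)\le g$. ∎

**Stage 3: reaching $S^*$.** Let $N=\lceil2(L+1)/(a\delta)\rceil$. Divide $[0,N]$ into epochs with endpoints $0=s_0<s_1<\cdots$. In an epoch beginning at $s$, compare $\mu_k$ with
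$$\nu_k\propto\mu_s\,e^{-a(k-s)u}.$$
The epoch ends when $\nu_k(S^*)\ge2\mu_s(S^*)$ or $k=N$. Its length is determined at its beginning. Throughout the epoch, including its end,
$$1\le\nu_k(S^*)/\mu_s(S^*)\le2e^{a/4}\le3 .$$

Say that the epoch *fails* if $D(\mu_k\|\nu_k)>\kappa$ at one of its times. By Lemma 2, the process
$$Y_k=\big(\mu_s(S^*)/\nu_k(S^*)\big)^4D(\mu_k\|\nu_k)$$
starts at 0 and has drift at most $23a^2m^2$ until failure. At failure it exceeds $\kappa/81$. Apply optional stopping in each epoch and add the lengths. The probability that some epoch fails is at most
$$\frac{81\cdot23\,a^2m^2N}{\kappa}=O\Big(\frac{a\,m^{19}\log(5m)}{\Delta}\Big)\le\frac\varepsilon4,$$
if $c_0$ is small enough.

By (P1) and (P2), $u(T)\ge\frac\delta2|T-S^*|$. So within an epoch $G(\nu_k)$ falls by at least $a\delta/2$ per run.

Suppose that no epoch fails and that $G(\mu_k)>-L$ for all $k\le N$. We claim that
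$$G(\mu_{s_j})\le2\eta j-\tfrac12a\delta s_j,\qquad\text{and}\qquad\mu_{s_j}(S^*)\ge2^{-m+j/2}\ \text{ if }s_j<N .$$
Both hold for $j=0$, since $\mu_0$ is uniform. If they hold at $s_j<N$, the second forces $j\le2m$, and then the first gives $G(\mu_{s_j})\le\frac12$. Lemma 4(b) therefore applies at the end of that epoch. It gives both claims for $j+1$, because $2e^{-\eta}\ge\sqrt2$.

The last endpoint $N$ thus has index at most $2m+1$. Hence $G(\mu_N)\le2\eta(2m+1)-(L+1)\le-L$, a contradiction.

So with probability at least $1-\varepsilon/4$, some $k\le N$ has $G(\mu_k)\le-L$. At that time
$$z_k:=\mathbb E_k|S_k-S^*|\le\sum_{X\subseteq E}|X|(5m)^{-|X|}\le\tfrac15e^{1/5}<\tfrac14 .$$

**Stage 4: staying near $S^*$.** The distance $|S-S^*|$ is affine in $S$, and $z_k=\|x_k-S^*\|_1$. Let $\tau$ be the first time $z_k\le\frac14$, and let $\tau'$ be the first later time $z_k>\frac12$. For $\tau\le k<\tau'$, equation (2) gives
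$$\mathbb E_kz_{k+1}-z_k=-a\,\mathbb E_k\big[u(S_k)(|S_k-S^*|-z_k)\big]\le-\tfrac12a\delta z_k .$$
Also $\mathbb E_k(z_{k+1}-z_k)^2\le a^2mz_k$.

The expected sum of $z_k$ over $\tau\le k<\tau'$ is therefore at most $1/(2a\delta)$. The martingale part of $z_k$ on this interval has total variance at most $am/(2\delta)$. By Kolmogorov's inequality,
$$\Pr(\tau'<\infty)\le8am/\delta\le\varepsilon/4 .$$

The conditional probability of $S_k\ne S^*$ is at most $z_k$. So almost surely on $\{\tau\le N,\ \tau'=\infty\}$, we have $z_k\to0$ and only finitely many samples differ from $S^*$. This proves (1). For $k\ge N$ we also obtain
$$\Pr(S_k\ne S^*)\le\tfrac\varepsilon2+\tfrac14e^{-a\delta(k-N)/2},$$
which gives (2). ∎

### 4.2 An exponential lower bound

Call $\mathcal F$ an *$n$-fork* if it has $n$ disjoint parallel pairs, members $A,B$ and an edge $e_0$ such that:

- $A$ meets no pair, and $B$ meets every pair;
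- $A$ is the only member containing $e_0$, or the only member omitting it.

**Theorem 2.** *Let $\mathcal F$ be an $n$-fork with $n\ge12000$. For every starting point and every $a\in(0,1)$, there are deterministic weights, with a unique optimum and gap $1/(4m^2)$, such that for every threshold rule and every proportional fire function,*
$$\Pr(S_k=S^*)<\tfrac34\qquad\text{for all }k\le e^{n/4000}.$$

**Proof.** There are three stages. First, if the network can learn that $A$ is optimal, then $A$ starts with enough probability to survive random fluctuations. Second, for other weights, that probability lets $A$ take over quickly. Third, the pairs learn too little in the meantime.

Put $\gamma=1/(32m^2)$. We use two affine cost functions $f$ and the weights defined by $w\cdot S=8\gamma\,(f(S)-f(0))$. By (1), the reward probability is then $-\gamma f(S)$ plus a term that does not depend on $S$.

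The indicator $\mathbf 1_{S=A}$ is affine. So the conditional probability $p_k$ of sampling $A$ is an affine function of $x_k$. Write $p=p_k$, $p'=p_{k+1}$ and $b=b_k=1-p$. Let $r_A$ and $r_B$ be the reward probabilities given $S_k=A$ and $S_k\ne A$. Then $p'-p$ equals $ab$ with probability $pr_A$, equals $-ap$ with probability $br_B$, and is otherwise 0. Therefore
$$\mathbb E_k(p'-p)=apb(r_A-r_B),\qquad\tfrac14a^2pb\le\mathbb E_k(p'-p)^2\le a^2pb.\tag{3}$$

**Stage 1: the first weights.** Take $f=-\mathbf 1_{S=A}$, so that $S^*=A$. Let $\lambda=12\gamma/a$.

**Lemma 5.** *For these weights, $\Pr(S_k=A)\le(1+\lambda)p_0$ for all $k$.*

*Proof.* Here $r_A-r_B=\gamma$. For $|t|\le1$ we have $e^{-t}\ge1-t+t^2/3$. So (3) gives
$$\mathbb E_ke^{-\lambda(p'-p)}\ge1-\lambda a\gamma pb+\tfrac1{12}\lambda^2a^2pb=1 .$$
Thus $1-e^{-\lambda p_k}$ is a supermartingale. By concavity,
$$\mathbb Ep_k\le\frac{1-e^{-\lambda p_0}}{1-e^{-\lambda}}\le(1+\lambda)p_0 .\qquad∎$$

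If $(1+\lambda)p_0<\frac34$, the theorem is proved. Otherwise, according as $\lambda\le\frac18$ or $\lambda>\frac18$, one of the following holds:
$$\text{(I)}\quad p_0\ge\tfrac23,\qquad\qquad\text{(II)}\quad a<96\gamma\ \text{ and }\ p_0\ge\frac a{144\gamma}.$$

**Stage 2: the second weights.** In each pair, call an edge of smaller initial probability *good* and the other *bad*. Let $\rho(S)$ be the number of pairs missed by $S$, plus the number of other edges on which $S$ differs from $B$. Put
$$f(S)=n\rho(S)+\#\{\text{bad edges in }S\}+\beta\,\mathbf 1_{S=A},$$
where $\beta$ is chosen so that $f(A)=1$.

This function is affine, with $|f|\le3nm$ on $\mathcal F\cup\{0\}$. Since $n\le m/2$, the weights satisfy the normalization. The optimum has the outline of $B$ and uses all the good edges. Its cost is 0, and every other cost is at least 1.

Let $v_i$ be the total probability of pair $i$, and let $y_i$ be the share of its good edge. Initially $y_i\le\frac12$. Let $\tau$ be the first time that
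$$\sum_iy_i>0.9n\qquad\text{or}\qquad p_k<p_0/2 .$$

Given $S_k\ne A$, an outline different from that of $B$ costs at least $n$. The outline of $B$ has mean cost $\sum_i(1-y_i)$. Hence, before $\tau$,
$$r_A-r_B\ge\gamma(n/10-1)\ge s:=\gamma n/20 .$$
Define $J_k=\sum_{j<\min(k,\tau)}\min(a,b_j)$.

**Lemma 6.** *We have $\Pr(\tau<\infty,\ p_\tau<p_0/2)\le\frac12$ and $\mathbb EJ_\infty\le(6/s)\log(1+1/a)$.*

*Proof.* All drift estimates below hold before $\tau$. By concavity and (3), $\log(1+b/a)$ has drift at most
$$-\frac{aspb}{a+b}\le-\tfrac s2\,p\min(a,b).\tag{4}$$

In case (I), $b_k$ is a supermartingale. So the probability in question is at most $(1-p_0)/(1-p_0/2)\le\frac12$. Also $p\ge\frac13$, and summing (4) bounds $\mathbb EJ_\infty$ as claimed.

In case (II), use (3) and $e^{-t}\le1-t+t^2$ for $|t|\le1$. They show that $e^{-sp_k/a}$ is a supermartingale. So the probability is at most $e^{-sp_0/(2a)}\le e^{-n/5760}\le\frac12$.

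In this case we also have $a\le\frac12$ and $a/p\le288\gamma\le s/2$. Using $-\log(1+t)\le-t+t^2$ for $t\ge-\frac12$, the drift of $-\log p$ is at most
$$-asb+a^2b/p\le-\tfrac s2\,b\min(a,b).$$
Adding (4), the nonnegative function $\log(1+b/a)-\log p$ has drift at most $-\frac s2\min(a,b)$. Since $p_0\ge a$, its initial value is at most $2\log(1+1/a)$. The bound on $\mathbb EJ_\infty$ follows. ∎

**Stage 3: the pairs learn slowly.** Let $Q_k=\prod_i(1+y_i)$, evaluated at time $k$.

**Lemma 7.** *The process $Q_{\min(k,\tau)}\exp(-\gamma nJ_k/4)$ is a supermartingale.*

*Proof.* Condition on the outline of $S_k$, and let $I$ be the set of pairs it meets. For $i\in I$, let $\xi_i$ indicate that the good edge is chosen. By proportionality, the $\xi_i$ are independent with means $y_i$.

The reward probability is a constant plus $\gamma\sum_{i\in I}\xi_i$. A reward leaves the other shares unchanged and, for $i\in I$, replaces $y_i$ by
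$$y_i+a_i(\xi_i-y_i),\qquad a_i=\frac a{(1-a)v_i+a}.$$
The resulting product $Q^+$ has mean $Q_k$. So the conditional mean increment of $Q$ is
$$\gamma\sum_{i\in I}\operatorname{Cov}(\xi_i,Q^+)=\gamma Q_k\sum_{i\in I}\frac{a_iy_i(1-y_i)}{1+y_i}\le\frac\gamma4Q_k\sum_{i\in I}a_i .$$

Pair $i$ belongs to $I$ with probability $v_i\le b$, and $v_ia_i\le\min(a,v_i)$. Hence
$$\mathbb E_kQ_{k+1}\le Q_k\big(1+\tfrac14\gamma n\min(a,b)\big).\qquad∎$$

Fix $k\le e^{n/4000}$. The event $S_k=S^*$ is covered by four events.

1. *$\tau<\infty$ and $p_\tau<p_0/2$.* The probability is at most $\frac12$, by Lemma 6.
2. *$\gamma J_k>\frac12$.* If $a<e^{-n/4000}$, this is impossible, since $J_k\le ak\le1$. Otherwise Lemma 6 gives $\mathbb E\,\gamma J_k\le0.04$, so the probability is at most $0.08$.
3. *$\tau\le k$, $\sum_i y_i>0.9n$ at time $\tau$, and $\gamma J_k\le\frac12$.* Here $Q_\tau\ge2^{0.9n}$, because $1+y\ge2^y$ on $[0,1]$. Since $Q_0\le1.5^n$, Lemma 7 bounds the probability by $1.5^n2^{-0.9n}e^{n/8}\le e^{-0.09n}$.
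4. *$\tau>k$ and $S_k=S^*$.* Given the past, the probability is at most $\prod_iy_i\le e^{-n/10}$.

The sum is less than $\frac34$. ∎

### 4.3 The dichotomy

**Theorem 3.** *A closed class is polynomially learnable if and only if all its problems are delta-matroids. If it contains any other problem, then it contains $n$-forks with $O(n)$ edges for all $n$, and these require exponentially many runs in the sense of Theorem 2.*

*If the feasible sets of each problem have equal size, closure under complementing is not needed, and the condition is that all problems are matroids.*

**Proof.** Sufficiency is Theorem 1 with $\varepsilon=\frac14$.

For necessity, take $S,T,e$ violating the exchange axiom in some problem of the class. Among members $T'$ with $e\in S\triangle T'\subseteq S\triangle T$, choose one nearest to $S$, and rename it $T$. The violation implies $|S-T|\ge3$.

Fix all edges outside $S\triangle T$ as they are in $S$. By minimality, $T$ is now the only member that differs from $S$ at $e$.

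Choose further edges $f,g\in S\triangle T$, with $e,f,g$ distinct, so that $g\in S\setminus T$ and exactly one of $e,f$ lies in $T$. This can always be arranged by complementing. If all members have equal size, then $|S\setminus T|=|T\setminus S|\ge2$, and no complementing is needed.

Take $n$ copies of this problem. For $i<n$, glue $f$ of copy $i$ to $e$ of copy $i+1$. Choosing $T$ in every copy gives a member $A$, and choosing $S$ in every copy gives a member $B$.

If a member agrees with $T$ at $e$ in copy $i$, it equals $T$ in that copy. The gluing then forces it to agree with $T$ at $e$ in copy $i+1$. So $A$ is the only member that agrees with $T$ at the edge $e$ of the first copy.

Finally, double $g$ in every copy. The result is an $n$-fork with $O(n)$ edges. Its hard weights in Theorem 2 have inverse-polynomial gap, so the class is not polynomially learnable. ∎

## 5 Examples

The theorems give the following bounds for Algorithm 1 at success probability $\frac34$. The upper bound uses the entropy fire function. The lower bounds have gap $1/(4m^2)$ and hold for all proportional fire functions.

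| Problem | Instance | Runs |
|---|---|---|
| SMSTP | Any connected multigraph | $O(m^{20}\Delta^{-2}\log(2m))$ |
| SSPP | Two disjoint routes, one having $n$ doubled edges | $e^{\Omega(m)}$ |
| Perfect matching | A cycle of length $2n$ with alternate edges doubled | $e^{\Omega(m)}$ |
| Arborescence | A two-way path with its $n$ forward arcs doubled, and an arc from the root to each end | $e^{\Omega(m)}$ |

The last three instances are $n$-forks. In them, $A$ is respectively the undoubled route, the undoubled matching, and the only arborescence omitting the arc from the root to the first vertex. The following points can be added.

1. **Positive weights.** The proof of Theorem 2 works for any smaller $\gamma$. In the three instances all feasible sets can be given the same size. Adding a constant to the weights and rescaling then makes them positive, with inverse-polynomial gap.

2. **Automata on vertices.** On the two-route graph, the lower bound also holds for the original network of vertex automata [2], used with the response (1). There $p_k$ has the same update, while $a_i=a$ and $v_i=b$. The inequality $v_ia_i\le\min(a,b)$ used in Lemma 7 remains true.

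3. **Computation.** The theorems count runs. For spanning trees, the matrix-tree theorem and [17] allow each entropy draw to be simulated within total variation $\beta$, in time polynomial in $m$, $\log(1/\beta)$ and the bit length of $x_k$. This changes the law of the first $k$ runs by at most $k\beta$.

4. **Dependence on the gap.** The order $\Delta^{-2}$ cannot be improved by any algorithm, even for two parallel edges with Bernoulli weights. We have not tried to optimize the exponent 20.

## 6 Conclusion

For reward-inaction automata on edges, with a randomized threshold, a constant learning rate and a proportional fire function, the polynomially learnable closed classes are exactly the classes of delta-matroids. In a delta-matroid, cheap local exchanges at a typical sample control the probability of the optimum. Outside that family, gluing produces problems in which one finished solution displaces a better one whose parts have not yet been learned.

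Three questions remain open. The entropy fire function reads all the probabilities, and we do not know whether a local rule achieves Theorem 1 for spanning trees. The lower bound does not cover varying learning rates. Finally, the classification does not settle classes that are not closed under gluing, such as polytopes whose moves have bounded length greater than two.
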